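# The Uniform Values of Zero-Sum Stochastic Games with an Informed Controller and Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite two-player zero-sum stochastic games in which one player alone observes the state and controls its transitions, actions are public, and all data are rational. Every finite-horizon value is the solution of a linear program, and the values per stage converge to the uniform value. We determine which numbers arise as this limit. A real number is the uniform value of such a game if and only if it can be computed to within $2^{-n}$ by asking $O(n)$ halting questions. In particular, Chaitin's number $\Omega$ is the value of one fixed game. In that game, the finite-horizon values obey no computable error bound, and no algorithm lists valid security levels of the uninformed player that approach the value. We also show that no bounded number of states produces all values, and that some limits of computable sequences are not values.

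## 1 INTRODUCTION

In many security problems, one side knows the condition of a system and steers it, while the other side can only watch. Such contests seldom have an end date. The quantity of interest is then the payoff per stage that each side can secure in the long run.

For a finite horizon these games are well understood. Li, Langbort and Shamma [12] gave linear programs (LPs) for the value and for the security strategies of both players. Renault [14, 15] proved that the values per stage converge, and that both players can guarantee the limit, called the uniform value. Renault and Venel [16] characterized it through invariant measures on beliefs. These results do not say what kind of number it is. If the state never moves, it is given by the formula of Aumann and Maschler [2] and is algebraic for rational data. If the state moves, even two-state examples are hard to solve [10].

More is known in neighboring models. With an observed state, the values of rational games are exactly the real algebraic numbers [4, 1]. The long-run value of a partially observable Markov decision process cannot be approximated by an algorithm [13], but it can be computably approached from below [8]. Games in which neither player observes the state admit an approximation algorithm under an effective Doeblin condition [7].

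This paper determines the set of uniform values for the model of [12] with rational data (Theorem 2). Necessity of the condition has a short proof. The main work is to realize each admissible number exactly, in one finite game. A player who must keep a secret can be held to infinitely many linear constraints, which lets a computation push the value down. We also make a computation push the value up. To do so, we attach to the informed player a debt that he can carry through arbitrarily long computations but cannot shed without being detected. The two mechanisms communicate through a belief that encodes the digits of $\Omega$.

Several ingredients are borrowed. Enforcing a family of inequalities by asking one process to imitate another is the idea behind the undecidability theorem of Fijalkow, Kiefer and Shirmohammadi [9], the closest earlier work in technique. The encoding of computations by automata is classical [5, 17, 18], and so is the counting argument of Section 3 [3]. A related Hölder version of Solovay reducibility is studied in [11].

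Section 2 states the model and the result. Section 3 proves necessity. Sections 4 and 5 construct and solve the games used for sufficiency. Section 6 treats an example and draws consequences.

## 2 Problem statement

For a finite set $K$, let $\Delta(K)$ be the set of probabilities on $K$. We write $|\rho|$ for the total mass of a nonnegative vector or measure, and $\|P-P'\|=\sup_E|P(E)-P'(E)|$ for total variation distance.

A game is a tuple $(K,A,B,M,p_0,Q)$ with finite state set $K$ and finite action sets $A,B$. The first state has law $p_0$. At each stage player 1 alone sees the state $k$. The players simultaneously choose $a\in A$ and $b\in B$, which become public. Player 2 pays $M_k(a,b)$ without observing this amount, and the next state has law $Q_a(k,\cdot)$. Both players have perfect recall. The game is *rational* if $M$, $p_0$ and $Q$ are rational.

Let $v_N(p)$ be the value for the total payoff of $N$ stages with initial law $p$. We extend functions on $\Delta(K)$ to $\mathbb R_+^K$ by positive homogeneity. For $X\in\Delta(A)^K$, put
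$$p^{X,a}(k')=\sum_kp(k)X(a,k)Q_a(k,k').$$
We use two known facts. First, $v_N(p)$ is computable by an LP when the data are rational, and it satisfies [12, 15]
$$v_N(p)=\max_X\Big\{\min_b\sum_{k,a}p(k)X(a,k)M_k(a,b)+\sum_av_{N-1}(p^{X,a})\Big\}.\tag{1}$$
Second, the *uniform value* $v_\infty(p)=\lim_Nv_N(p)/N$ exists. For every $\epsilon>0$, each player has a single strategy that guarantees it up to $\epsilon$ per stage for all large $N$ [15]. The uniform value of the game is $v_\infty=v_\infty(p_0)$.

**Definition 1.** A *halting question* asks whether a given program halts. The class $\mathcal L$ consists of the reals $x$ for which some algorithm, on input $n$, adaptively asks $O(n)$ halting questions and returns a rational within $2^{-n}$ of $x$.

**Theorem 2.** *A real number is the uniform value of a rational game if and only if it belongs to $\mathcal L$.*

Let $\Omega$ be the halting probability of an optimal prefix-free machine [6]. It is an irrational number in $(0,1)$ and the limit of a computable increasing sequence of dyadic rationals. Its first $m$ bits decide halting for all programs of length at most $m$.

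**Lemma 3.** *If an algorithm asks $O(n)$ halting questions on inputs of length $n$, its output can be computed from the input and the first $O(n)$ bits of $\Omega$. Moreover, $x\in\mathcal L$ if and only if $x$ can be computed to within $2^{-n}$ from the first $O(n)$ bits of $\Omega$.*

*Proof.* Each question is determined by the input and the earlier answers. It is therefore effectively equivalent to the halting of a program of length $O(n)$. Writing $n$ in unary gives one direction of the second claim. For the other, bisection finds $m$ bits of $\Omega$ with $m$ questions. ∎

## 3 Every uniform value belongs to $\mathcal L$

In this section we rescale the payoffs to $[0,1]$. Each $v_N/N$ is then 1-Lipschitz for the $\ell^1$ norm, and so is $\varphi=\inf_Nv_N/N$.

Put $Tf(p)=\sup_X\sum_af(p^{X,a})$. Consider finite trees with root $p$, in which each internal node $q$ has children $(q^{X,a})_{a\in A}$ for some $X$ depending on the node. Let $Uf(p)$ be the supremum, over these trees, of the sum of $f$ over the leaves. Then $f\le Uf$ and $TUf\le Uf$. The operator $U$ is monotone and commutes with adding constants on $\Delta(K)$.

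The following is a variant of the sup-inf formula in [15].

**Proposition 4.** *We have $v_\infty=U\varphi$.*

*Proof.* By (1), $v_\infty\ge Tv_\infty$. Since $v_\infty\ge\varphi$, this gives $v_\infty\ge U\varphi$.

Fix $\epsilon>0$. By compactness there is $n_0$ such that every $p\in\Delta(K)$ has some $n\le n_0$ with $v_n(p)\le n(\varphi(p)+\epsilon)$. We show by induction that
$$v_N\le N(U\varphi+\epsilon)+n_0.$$
This is clear for $N<n_0$. Otherwise take $n$ as above. By (1) and the induction hypothesis,
$$v_N(p)\le v_n(p)+T^nv_{N-n}(p)\le n(\varphi(p)+\epsilon)+(N-n)(U\varphi(p)+\epsilon)+n_0.$$
This completes the induction. Now divide by $N$, and let $N\to\infty$ and $\epsilon\to0$. ∎

**Algorithm 5.** The input is a rational game and an integer $n$.

1. List the statements "$\varphi(q)<j2^{-n}$", where $1\le j\le2^n+1$ and $q\in\Delta(K)$ has denominator $|K|2^n$. Solving the finite-horizon LPs one after another eventually confirms each true statement.
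2. Find the number of true statements by binary search, using halting questions. Then solve LPs until all true statements are confirmed.
3. Let $f(p)$ be the minimum of $j2^{-n}+\|p-q\|_1$ over the true statements.
4. Find $Uf(p_0)$ to within $2^{-n}$ by bisection. For rational $r$, whether $Uf(p_0)>r$ is a halting question, because trees with rational $X$ suffice by continuity.

**Theorem 6.** *For a rational game with payoffs in $[0,1]$, Algorithm 5 finds $v_\infty$ to within $4\cdot2^{-n}$. It asks at most $(|K|+1)n+O(1)$ questions, where the constant depends only on $|K|$.*

*Proof.* Every belief is within $2^{-n}$ of a listed $q$, so $\varphi\le f\le\varphi+3\cdot2^{-n}$. Proposition 4 gives the accuracy. There are at most $(|K|2^n+1)^{|K|}$ statements, so step 2 asks $|K|n+O(1)$ questions. Step 4 asks $n+O(1)$. ∎

This proves the necessity in Theorem 2.

## 4 A family of games with audits

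### 4.1 Private moves and audits

It is convenient to let player 1 move in private. A *protocol* has finitely many states, moves and signals, and rational data. At each step player 1 sees the state $k$ and picks a move. Chance then draws the next state and a public signal. Player 2 sees only the signals, and his action $b$ costs him $g(k,b)$. Boundedly many private choices and coin tosses can be bundled into one move, as a contingent plan.

For a strategy $\sigma$ of player 1 that ignores player 2's actions, put
$$g_t(\sigma)=\mathbf E\min_b\mathbf E\,[g(k_t,b)\mid\text{signals before step }t].$$

**Lemma 7.** *From a protocol one can compute a rational game with*
$$v_\infty=\sup_\sigma\liminf_N\frac1N\sum_{t\le N}g_t(\sigma).$$
*Its number of states does not depend on $g$.*

*Proof.* Take $A=\mathbb Z_m$ with $m$ large. Label the moves and signals by elements of $A$, repeating moves if needed. Each step takes two stages, both paying $g(k,b)$.

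In the first stage, the state contains a fresh uniform key in $\mathbb Z_m$, and the move is the action plus the key. Chance draws and stores the next protocol state and the signal. In the second stage, player 1 must play that signal. Any other action leads to an absorbing state that pays $\min g$.

When player 1 implements $\sigma$, his actions at odd stages are uniform and independent of the protocol's history. He therefore guarantees $2\sum_{t\le N}g_t(\sigma)$ in $2N$ stages.

Conversely, take a strategy that guarantees $v_\infty-\epsilon$ for all large horizons. Define player 2's pure myopic best reply to it, stage by stage. Substitute the actions of this reply into player 1's strategy. The new strategy ignores player 2, and the same reply is optimal against it, so the guarantee is kept.

Simulate this strategy in the protocol with private keys, and continue arbitrarily after the first false announcement. Call the result $\sigma$. Let player 2 use his myopic reply to $\sigma$, reading the even actions as signals. Along every play the game pays no more than the protocol. Hence $\sum_{t\le N}g_t(\sigma)\ge N(v_\infty-\epsilon)$ for large $N$. ∎

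An *audit of kind* $i\in\{1,2\}$ consists of a marker $?_i$ followed by a public bit $\xi=\pm1$. Player 1 enters it with a *sign* in $[-1,1]$, which he may privately replace by $-1$. The bit has the resulting sign as its mean. By randomizing, he can lower any nonnegative mean to zero, but he cannot raise a mean.

A law on signal sequences is *$i$-fair* if the signal after every $?_i$ is a fair bit given the past.

**Lemma 8.** *Let $\lambda_1,\lambda_2,\dots$ be the conditional means, given past signals, of the bits of kind $i$ under a law $P$. Missing terms are zero. Put $V_n=\sum_{j\le n}\lambda_j^2$, and let $n^*\le\infty$ be the first $n$ with $V_n\ge1$. If $P'$ is $i$-fair and $\delta=\|P-P'\|$, then*
$$P(V_\infty=\infty)\le\delta,\qquad \mathbf E_PV_{n^*}\le6\sqrt\delta.$$

*Proof.* Let $S_n=\sum_{j\le n}\lambda_j\xi_j$. Then $S$ is a martingale under $P'$, and $S-V$ is a martingale under $P$. Both have predictable variation at most $V$. On $\{V_\infty=\infty\}$, the strong law gives $S_n/V_n\to0$ under $P'$ and $S_n/V_n\to1$ under $P$. This proves the first bound.

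Stop at $\min(n,n^*)$, so that $V\le2$. Then $\mathbf E_{P'}S^2\le2$ and $\mathbf E_PS^2\le12$. By the Cauchy–Schwarz inequality,
$$\mathbf E_PV=\mathbf E_PS-\mathbf E_{P'}S\le\sqrt{14\cdot2\delta}.$$
Let $n\to\infty$. ∎

### 4.2 Certificates, addresses and cuts

A *series* is a function on words of the form $f(u)=\alpha L_{u(1)}\cdots L_{u(n)}\beta$, with integer matrices and vectors. Series are closed under sums and pointwise products. They include letter counts, indicators of regular languages, and the numerical value of the output of a deterministic finite transducer [17].

Consider a nonhalting Turing machine started on a blank one-way tape. Let $H_j$ be its $j$th configuration, written on $j$ cells and followed by a separator. Its *histories* are the words $H_1\cdots H_{k-1}\overline{H_k}$, where the last block uses a barred copy of the alphabet.

**Lemma 9.**

*(a) There is a series $E\ge0$ whose zeros are exactly the histories.*

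*(b) Given finitely many series $f_j$, there are a rational $\gamma\in(0,1)$ and finite-state chance devices with rational probabilities such that device $j$ emits a word, an end mark and a private sign $e\in\{-1,0,1\}$, with*
$$\mathbf E[e\,\mathbf 1_{\text{word}=u}]=\gamma^{|u|+1}f_j(u).$$
*Every word has positive probability, and this probability does not depend on $j$.*

*Proof.* (a) A finite automaton checks the format: the first block is initial, each block has one head, and exactly the last block is barred. A word in this format is a history exactly when two strings agree. One is the word without its first block and its bars. The other is the concatenation of the successors of its unbarred blocks. Both are transducer outputs. Read them as numbers with nonzero digits, square the difference, and add the indicator of a wrong format.

(b) We may take $\alpha$ to be a unit vector and treat $\beta$ as the matrix of the end mark. Choose a rational $\kappa>0$ such that $\kappa$ times every absolute row sum is at most 1, and $\kappa\le1$. Emit uniformly random symbols, out of $m$, until the end mark appears. The device holds an index and a sign. On a symbol with matrix $L$, it moves from $i$ to $i'$ with probability $\kappa|L(i,i')|$ and multiplies its sign by that of $L(i,i')$. With the remaining probability the sign becomes zero. Take $\gamma=\kappa/m$. ∎

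**Certificates.** Fix a machine that repeatedly erases an output track and writes on it the next dyadic approximation of $\Omega$ from below. Its histories $u_1,u_2,\dots$ are called *certificates*. Let $\tau^k$ be the track in the last block of $u_k$, padded with zeros. Then $0.\tau^k<\Omega$ and $\sup_k0.\tau^k=\Omega$.

Apply Lemma 9(b) to $1-E$. In addition, erase the sign with probability $\gamma^{m+1}$, where $m$ is the number of barred letters. This needs only one more coin per barred letter and one at the start. We obtain the *debt device*, with $\mathbf E[e\,\mathbf 1_{\text{word}=u}]=w(u)$. Here $w\le0$ outside the certificates, and
$$w(u_k)=\gamma^{|u_k|+1}-\gamma^{|u_{k+1}|+1}>0.$$
The sum $W=\sum_kw(u_k)$ telescopes to a rational number in $(0,1)$.

**Addresses.** Fix an integer $c\ge1$, and read binary strings as sequences of digits in $D=\{0,\dots,2^c-1\}$. Let $\mathbf e_a$ be the unit vector of digit $a$, and put
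$$\mu_\tau=\sum_{m\ge1}2\cdot3^{-m}\mathbf e_{\tau(m)},\qquad \pi_k=\mu_{\tau^k}\otimes\mu_{\tau^k}\in\Delta(I),\qquad I=D^2.$$
The *address device* reads a word and outputs an element of $I$. It has two independent samplers that scan the digits on the barred track. A sampler that is still empty keeps the current digit with probability $2/3$. At the end, the last digit is completed with zeros and scanned, and any sampler still empty takes 0. On $u_k$ the output has law $\pi_k$. No coin is tossed before the first barred letter.

**Cuts.** Let $\mathcal C$ be a nonempty computably enumerable set of rational vectors in $[0,1]^I$, called *cuts*. Put
$$\psi(\rho)=\inf_{\ell\in\mathcal C}\ell\cdot\rho,\qquad\rho\in\mathbb R_+^I.$$
This function is homogeneous, concave, nondecreasing and Lipschitz, and $0\le\psi(\rho)\le|\rho|$.

There are series $f_{i,r}$, for $i\in I$ and $r\in\{0,1\}$, with two properties:

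- For each $\ell\in\mathcal C$ there are a word $u$ and an integer $n\ge1$ with $f_{i,r}(u)=n(\ell(i)-r)$ for all $i,r$.
- Every word not of this form has $f_{i,r}(u)\ge0$ for all $i,r$.

To build them, take a machine that displays each cut in a special state, writing integers $n$ and $n\ell(i)$ in unary with distinct symbols. Letter counts in the barred block give a series $g_{i,r}$ that equals $n(\ell(i)-r)$ on display histories and zero on the other histories. Put $f_{i,r}=g_{i,r}+(1+g_{i,r}^2)E'$, where $E'$ comes from Lemma 9(a) for this machine.

### 4.3 The game $\Gamma(c,\mathcal C)$

Chance gives player 1 a permanent type $\theta$, uniform on $\{0,1,2\}$. Type $i\in\{1,2\}$ is a *decoy*. He chooses every signal freely, except that the signal after $?_i$ is a fair bit. He can thus produce exactly the $i$-fair laws. Type 0 is the *worker*, whose play has two phases.

The first phase is a sequence of *episodes*, and all its audits are of kind 1. The worker's private role is *idle*, *runner*, *debtor* or *guarantor*. An audit or the signal `restart` ends the episode and begins a new one. The signal `stop` begins the second phase. Only an idle worker or a guarantor may restart, and he may do so at any time outside an audit. A volunteer whom chance sends to an audit cannot avoid it.

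**Algorithm 10 (rules of one episode).**

1. The worker starts idle and may privately *enlist*. Chance then makes him a runner or a debtor, with equal probabilities.
2. *Junction.* He signals `grow` or `finish`. Just after this signal, a debtor turns into a guarantor with probability $1/2$.
3. After `grow`:
   - **(a)** A guarantor is audited with sign 1. An idle worker may *volunteer*. With probability $1/2$ he is audited with sign $-1/4$. Otherwise he becomes a guarantor and proceeds to (b).
   - **(b)** He emits a word and an end mark. A debtor's word comes from the debt device, and the other roles choose their letters. Before the word, a runner may privately become a *reader*, in which case the address device runs on his word. A reader is still a runner.
   - **(c)** A debtor is audited with sign $-e$, where $e$ comes from the debt device. An idle worker may volunteer. With probability $1/2$ he is audited with sign $W/4$. Otherwise he becomes a debtor. Anyone not audited returns to step 2, where a reader must signal `finish`.
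4. After `finish`, an idle worker restarts. The other roles emit $1^{j-1}0$ for some *index* $j\ge1$.
   - A runner chooses the symbols and then stops.
   - A debtor's symbols are fair coins. He then chooses between stopping and an audit with sign $-1$.
   - A guarantor's symbols are fair coins, and he tosses one more fair coin per symbol. If all these extra coins show heads, he is audited with sign 1. Otherwise he restarts.

Thus masses $x$ of debtors and $z$ of guarantors entering step 4 bring $2^{-j}x$ debtors and up to $4^{-j}z$ audited guarantors to index $j$.

In the second phase the worker keeps his role, and a reader keeps his address $i$. Play proceeds in rounds. At the start of a round he privately chooses $(i',r)\in I\times\{0,1\}$. The device for $f_{i',r}$ emits a word, and an audit of kind 2 follows. The sign comes from the device if he is a reader, and is 0 otherwise.

At each step, player 2 chooses $b_1,b_2,b_3\in\{0,1\}$ and $J\subseteq I$. The payoff is
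$$Cb_1(\mathbf 1_{\theta=1}-\mathbf 1_{\theta=0})+b_2(\mathbf 1_{\theta=2}-\mathbf 1_{\theta=0}),$$
where $C$ is a positive integer fixed in Proposition 16. A worker in the second phase also receives
$$2\cdot\mathbf 1_{\rm runner}-2\cdot\mathbf 1_{\rm debtor}+2b_3(\mathbf 1_{\rm debtor}-\mathbf 1_{\rm reader})+\mathbf 1_{\rm reader}\,(r+\mathbf 1_{i\in J}-\mathbf 1_{i'\in J}).\tag{2}$$
Lemma 7 turns this protocol into a rational game $\Gamma(c,\mathcal C)$.

For rational $q\in[0,1]$ we also use a simpler game $\Gamma[q]$. It has a single address, its second phase emits a constant signal, and the last term of (2) is $q\mathbf 1_{\rm reader}$. For this game we put $\psi(\rho)=q|\rho|$. Its number of states does not depend on $q$.

Informally, runners earn and debtors pay. Without biased audits, `grow` doubles the debt and places it at the certificates, while the guarantors can be multiplied by about four. The debt left uncovered in step 4 is of order $x^2/z$, which this growth preserves. A reader profits only next to a debtor, and hence only at a certificate.

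## 5 The value of the games

### 5.1 Reduction to the first phase

A *flow* $\Phi$ is a randomized way for the worker to play one episode. A *node* is a finite string of signals within an episode. For a node $h$ ending in `stop`, let $s_h$, $d_h$ and $\rho_h(i)$ be the probabilities of reaching it as a runner, as a debtor, and as a reader with address $i$. Define
$$R(\Phi)=\sum_hF(s_h,d_h,\rho_h),\qquad F(s,d,\rho)=2s-2d-2(|\rho|-d)^++\psi(\rho).$$
The function $F$ is concave and homogeneous, so $R$ is concave.

Let $\sigma$ be a first-phase strategy of the worker. Let $\Phi_n$ be the conditional flow of episode $n$ given the earlier signals. Sums over $n$ run over the episodes that are played. Let $P_\sigma$ be the law of the signals, with blanks after `stop`, and put
$$\operatorname{leak}(\sigma)=\inf\{\|P_\sigma-P'\|:P'\text{ is 1-fair}\}.$$

**Proposition 11.** *In $\Gamma(c,\mathcal C)$ and in $\Gamma[q]$,*
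$$3v_\infty=\sup_\sigma\Big\{\mathbf E\sum_nR(\Phi_n)-C\operatorname{leak}(\sigma)\Big\}.$$

*Proof.* We treat $\Gamma(c,\mathcal C)$. For $\Gamma[q]$, omit the arguments about audits of kind 2.

First we prove the upper bound. Fix strategies of the three types, with signal laws $P_0,P_1,P_2$. Let $\delta_{i,t}$ be the distance between $P_0$ and $P_i$ on the signals before step $t$. It increases to $\delta_i=\|P_0-P_i\|$. Minimizing separately over the components of player 2's action gives
$$3g_t=-C\delta_{1,t}-\delta_{2,t}+\mathbf E_0Y_t.$$
Here $Y_t=0$ in the first phase, and in the second phase
$$Y_t=2s_t-2d_t-2(|\rho_t|-d_t)^++\sum_{i,r}r\,\zeta_t(i,r)-\tfrac12\|\rho_t-\bar\zeta_t\|_1.$$
The quantities $s_t,d_t,\rho_t$ are the worker's conditional probabilities of roles and addresses, given the signals. Similarly, $\zeta_t(i,r)$ is the conditional probability that he is a reader with current choice $(i,r)$, and $\bar\zeta_t$ is its marginal on $I$. All these are constant within a round, because the word is independent of his role and choice.

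Suppose that the conditional means of the bits of kind 2 are square summable. Then, almost surely, every cut $\ell$ satisfies
$$\liminf_t\sum_{i,r}\zeta_t(i,r)(\ell(i)-r)\ge0.$$
Otherwise the sum is below some $-\epsilon$ in infinitely many rounds. By the conditional Borel–Cantelli lemma, the word of $\ell$ appears in infinitely many of them. Each such audit has mean below a fixed negative number, a contradiction.

Since $\ell\in[0,1]^I$ and $|\bar\zeta_t|=|\rho_t|$, we have $\ell\cdot\bar\zeta_t-\frac12\|\rho_t-\bar\zeta_t\|_1\le\ell\cdot\rho_t$. After `stop`, the triple $(s_t,d_t,\rho_t)$ is a bounded martingale. Hence, on the event that `stop` occurs,
$$\limsup_tY_t\le F(s_\infty,d_\infty,\rho_\infty)+\mathbf 1_{\text{the means are not square summable}}.$$
By Lemma 8, the indicator has expectation at most $\delta_2$. The inequalities of Fatou and Jensen give
$$\limsup_t3g_t\le\mathbf E\sum_nR(\Phi_n)-C\delta_1.$$
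Cutting both laws at `stop` shows that $\delta_1\ge\operatorname{leak}(\sigma)$.

Second, we prove the lower bound. Let $\rho$ be the conditional vector of readers at `stop`. In each round a reader draws $i'$ from $\rho/|\rho|$, and $r$ with mean $\psi(\rho)/|\rho|$, independently of his address. His mean sign is nonnegative at every word, and he lowers it to zero.

The second-phase signals now have a fixed law, independent of role and address, and $Y_t$ stays equal to $F(s,d,\rho)$. Decoy 2 copies $P_0$ exactly. Decoy 1 follows a nearly optimal $P'$ until `stop`, and then that fixed law. Lemma 7 completes the proof. ∎

### 5.2 Only the best certified address matters

Call a node *clean* if all its complete words are certificates. For a flow $\Phi$, let $s$ be the probability of becoming a runner. Let $d$ be the probability of stopping as a debtor at a clean node. For $y\in[0,1]$, define
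$$R_y(\Phi)=2s-2d+y\min(s,d),\qquad G(y)=\sup_\sigma\Big\{\mathbf E\sum_nR_y(\Phi_n)-C\operatorname{leak}(\sigma)\Big\}.$$

The function $G$ depends on neither $c$ nor $\mathcal C$, because in its definition the address device only supplies private coins. A runner never starts another episode, so $\mathbf E\sum_ns(\Phi_n)\le1$. Hence $G$ is convex and 1-Lipschitz.

In the rest of this subsection, $y=\sup_k\psi(\pi_k)$.

**Lemma 12.** *Every flow satisfies $R(\Phi)\le R_y(\Phi)$.*

*Proof.* Fix a clean node at which a word starts, and fix $k$. Let $m$ be the mass of readers who emit from there the unbarred part of $u_k$ and then a barred letter. No address coin is tossed before that letter. Hence the readers who complete $u_k$ and stop have total address vector at most $m\pi_k$, coordinatewise. By superadditivity and monotonicity, they contribute at most $my$ to $\sum_h\psi(\rho_h)$. These groups of readers are disjoint.

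Let $r_1,r_2,r_3$ be the masses of readers who stop at clean nodes, stop at other nodes, and never stop. We have shown that
$$\sum_{h\text{ clean}}\psi(\rho_h)\le y(r_1+r_2+r_3).$$
Let $d'$ be the mass of debtors who stop at unclean nodes. Then
$$R\le2(s-r_3)-2d-2d'-2(r_1-d)^+-2(r_2-d')^++y(r_1+r_2+r_3)+r_2.$$
The terms involving $r_3$ have nonpositive sum. So do the terms involving $r_2$ or $d'$. Finally, $yr_1-2(r_1-d)^+\le y\min(s,d)$. ∎

For the reverse inequality we must move all debt to a good certificate without revealing anything more.

The *outcome* of an episode is its whole signal string, and $\nu_\Phi$ denotes its law. An outcome is *final* if it is infinite or ends in `stop`. We say that $\Phi'$ *imitates* $\Phi$ at scale $\eta>0$ if
$$\nu_{\Phi'}=\eta\,\nu_\Phi\Lambda+\nu_0,\tag{3}$$
where $\Lambda$ and $\nu_0$ are as follows.

- $\Lambda$ is a sub-probability kernel. It sends audited outcomes to audited outcomes with the same bit, with probabilities that do not depend on the bit. It sends final outcomes to outcomes ending in `stop`, and it vanishes on restarts.
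- $\nu_0$ is a nonnegative measure on nonfinal outcomes that gives equal weight to the two bits of each audit.

**Lemma 13.** *For every $\Phi$ and $\epsilon\in(0,1)$, some $\Phi'$ imitates $\Phi$ at a scale $\eta$ and satisfies $R(\Phi')\ge\eta\,(R_y(\Phi)-\epsilon s)$.*

*Proof.* We build a positive combination of ways to play, of finite total mass, and normalize it at the end. The normalizing factor is $\eta$. Different components may share public nodes, since the worker knows which component he follows. Idle workers can reach every place where volunteering is allowed, so any volunteers of finite total mass can be added.

*Step 1: cleaning.* Set the runners aside. Idle workers and guarantors who would, in that role, reach an unclean node or continue forever now restart at once. They can do so because they can draw their letters in advance. At the first word that is not a certificate, the debtors have nonnegative mean sign, and they lower it to zero. Clean audits and the debtors' clean stops are unchanged.

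*Step 2: extension.* Consider the debtors and guarantors who signal `finish` at a clean junction $h$. After the coin of step 2 of Algorithm 10, their masses are $x$ and $z$, with $z\ge x$. Let them signal `grow` instead. Put $q_k=w(u_k)/W$.

In 3(a), add volunteers who produce new guarantors of mass $4z-2x$. The total sign in that audit is $z-(4z-2x)/4\ge0$, and it is lowered to zero. A fraction $q_k$ of the new guarantors emits $u_k$.

In 3(c), after $u_k$, add volunteers who produce new debtors of mass $4xq_k$. The total sign there is $Wxq_k-xw(u_k)=0$. At all other words the debtors lower their mean sign to zero.

After the coin at the junction following $u_k$, the masses are $q_k(2x,4z)$.

Choose $k^*$ with $\psi(\pi_{k^*})\ge y-\epsilon/2$, and $m$ with $(1-q_{k^*})^m\le\epsilon/2$. Repeat the cycle until $u_{k^*}$ appears or $m$ cycles have been added, and then finish. A branch with $n$ added cycles finishes with masses $q(2^nx,4^nz)$, where the branch weights $q$ sum to 1.

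At index $n+j$, this branch has $q2^{-j}x$ debtors and $q4^{-j}z$ available guarantors. They reproduce, scaled by $q$, the audit and the debtors' stops that $\Phi$ had at index $j$ after $h$. At each index at most $n$, there are at least as many guarantors as debtors. All of them are audited, with mean sign lowered to zero.

The added mass is $O(4^m)$, because the masses $z$ sum to at most 1 over all $h$.

*Step 3: runners.* The stopping debtors have total mass $d$. At least $(1-\epsilon/2)d$ of this mass lies at nodes whose last word is $u_{k^*}$. Send readers of mass $(1-\epsilon/2)\min(s,d)$ to those nodes, independently of their addresses and never exceeding the debtors there. The other runners stop without reading. Before normalization, the reward is at least $R_y(\Phi)-\epsilon s$.

It remains to check (3). Let $\Lambda$ fix the clean audits of step 3 of Algorithm 10. Let it send each clean audit of step 4 to its copies, with weights $q$, and discard the other audits. The new stops have mass $s+d$. This is at most the final mass of $\Phi$, because a runner's outcome is always final. So $\Lambda$ can produce the new stops from the final outcomes. Everything else is a restart or an audit with mean zero. ∎

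**Theorem 14.** *In $\Gamma(c,\mathcal C)$ and in $\Gamma[q]$, we have $3v_\infty=G(\sup_k\psi(\pi_k))$.*

*Proof.* Proposition 11 and Lemma 12 give $3v_\infty\le G(y)$.

For the converse, fix $\sigma$ and $\epsilon$. Apply Lemma 13 to the flow $\Phi$ after each history of completed episodes. At histories of probability zero, let $\Phi$ be an immediate restart. Put $m=|\nu_\Phi\Lambda|$, so that $|\nu_0|=1-\eta m$. If $m=0$, take $\Lambda=0$; in this case $s=d=0$.

Define a random transformation of signal sequences, episode by episode. On input outcome $o$, it acts as follows.

- With probability $1-|\Lambda(o,\cdot)|$ it outputs `restart`, repeated forever if $o$ is final.
- Otherwise it draws $n\ge0$ with probability $|\nu_0|^n\eta m$. It outputs $n$ independent outcomes with law $\nu_0/|\nu_0|$, and then one outcome drawn in proportion to $\Lambda(o,\cdot)$.

The worker can produce the image of $P_\sigma$ by keeping a fictitious history of $\sigma$. With probability $1-m$ he restarts. With probability $m$ he plays $\Phi'$ repeatedly. He attributes each outcome to one of the two terms in (3), in proportion to their weights, until the first term is selected. In both cases he then draws the fictitious outcome $o$ from its conditional law. If $o$ is final and he has not stopped, he restarts forever. Call this strategy $\sigma'$.

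When $m>0$, a fictitious episode uses $\Phi'$ an expected $m/(\eta m)=1/\eta$ times. Hiding the fictitious history can only increase $R$, by concavity. Hence the total reward of $\sigma'$ is at least $\mathbf E_\sigma\sum_nR_y(\Phi_n)-\epsilon$.

The transformation preserves 1-fairness. Indeed, each output bit either comes from $\nu_0$, or copies an input bit on which the preceding output does not depend. It also cannot increase total variation distance. Therefore $\operatorname{leak}(\sigma')\le\operatorname{leak}(\sigma)$, and Proposition 11 finishes the proof. ∎

### 5.3 The debt cannot be shed

Theorem 14 is useful only if $G$ is strictly increasing. For an audit $h$ of a flow, let $m(h)$ be its probability and let $\beta(h)=\mathbf E[\xi\mathbf 1_h]$. Put
$$\chi=\sum_{h:\,m(h)>0}\frac{\beta(h)^2}{m(h)}.$$

**Lemma 15.** *There is a constant $c_0\ge1$, depending only on $W$, such that every flow satisfies $s\le c_0(d+\chi)$.*

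*Proof.* Suppose a set of audits has mass at most $m$ and contributes at most $\chi'$ to $\chi$. Then for every $\kappa>0$,
$$\sum\beta(h)\ge-\kappa m-\chi'/\kappa.\tag{4}$$

Consider all clean junctions preceded by $n$ growth cycles. Let $x_n$ be half the mass of debtors reaching them. Let $z_n$ be $x_n$ plus the mass of guarantors reaching them. Use superscripts $g$ and $f$ for the masses just after the coin that follows `grow` and `finish`. Then
$$x_n=x_n^g+x_n^f,\qquad z_n\ge z_n^g+z_n^f,\qquad x_0=z_0=s/2.$$
Let $\chi_n$ be the contribution of cycle $n+1$ to $\chi$. Put $\epsilon_n=2^{-n}$, and note that $\prod_n(1+2\epsilon_n)\le e^4$. Set
$$X=\sum_n2^{-n}x_n^f,\qquad Z=\sum_n4^{-n}z_n^f.$$

First, consider the clean audits of 3(c) in cycle $n+1$. Their total sign is at most $Wx_{n+1}/2-Wx_n^g$, and their mass is at most $2x_{n+1}+x_n^g$. Inequality (4) with $\kappa=W\epsilon_n/4$ gives
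$$2^{-n}x_n^g\le(1+2\epsilon_n)2^{-n-1}x_{n+1}+6\chi_n/W^2.$$
Iterating, and using $2^{-n}x_n\to0$, we obtain a constant $c_1$ with
$$2^{-n}x_n\le c_1(X+\chi)\quad\text{for all }n.\tag{5}$$

Second, consider the clean audits of 3(a) in that cycle. Let $z'\ge z_{n+1}-x_{n+1}$ be the mass of new guarantors. The total sign is at most $z_n^g-z'/4$, and the mass is at most $z_n^g+z'$. Inequality (4) with $\kappa=\epsilon_n/8$ gives $z'\le4(1+2\epsilon_n)z_n^g+64\chi_n/\epsilon_n$. Hence
$$4^{-n-1}z_{n+1}\le(1+2\epsilon_n)4^{-n}(z_n-z_n^f)+4^{-n-1}x_{n+1}+16\chi_n.$$
Divide by $\prod_{l\le n}(1+2\epsilon_l)$ and sum over $n$. With (5), this gives a constant $c_2$ such that
$$Z\le e^4\Big(\sum_n4^{-n}x_n+16\chi\Big)\le c_2(X+\chi).$$

Finally, fix $j\ge1$ with $2^j\ge4c_2$. For every $n$, consider the clean nodes with index $n+j$ after $n$ cycles. Together they receive debtors of mass $2^{-j}X$. Let $m_-$ and $m_+$ be the masses of debtors and guarantors audited there. Then
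$$m_-\ge2^{-j}X-d,\qquad m_+\le4^{-j}Z\le2^{-j}(X+\chi)/4.$$
Inequality (4) with $\kappa=1/3$ gives $m_-\le2m_++9\chi/2$. Therefore $d\ge2^{-j-1}X-5\chi$. Combine this with (5) for $n=0$. ∎

**Proposition 16.** *Fix an integer $C$ with $6(c_0+1)\sqrt{2/C}\le1/8$. Then for $0\le y\le y'\le1$,*
$$G(y')-G(y)\ge\frac{y'-y}{8c_0}.$$

*Proof.* Let the worker always enlist and finish. Let him stop as a runner or debtor, and restart as a guarantor. There are no audits, $s=1/2$, $d=1/4$, and the expected number of episodes is $4/3$. Hence $G(0)\ge2/3$.

Take any $\sigma$ whose objective at $y=0$ is at least $1/2$. Then $\mathbf E\sum_ns(\Phi_n)\ge1/4$ and $\operatorname{leak}(\sigma)\le2/C$.

Apply Lemma 8 to the audits of kind 1. Over the episodes up to and including audit $n^*$, the expected sum of $\chi$ is $\mathbf EV_{n^*}\le6\sqrt{2/C}$. Later episodes contribute at most $P_\sigma(n^*<\infty)\le\mathbf EV_{n^*}$ to the expected sum of $s$. Lemma 15 implies $s\le c_0\min(s,d)+c_0\chi$. Therefore
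$$\tfrac14\le c_0\,\mathbf E\sum_n\min\big(s(\Phi_n),d(\Phi_n)\big)+\tfrac18.$$

Taking $\sigma$ nearly optimal at $y=0$ gives $G(y)\ge G(0)+y/(8c_0)$ for all $y$. Convexity gives the claim. ∎

### 5.4 Realizing a prescribed number

**Lemma 17.** *For every $y\in\mathcal L\cap[1/3,2/3]$, there are $c$ and $\mathcal C$ with $\sup_k\psi(\pi_k)=y$.*

*Proof.* Let $\omega$ be the digit sequence of $\Omega$ in base $2^c$, and write $\tau|m$ for the first $m$ digits of $\tau$. By Lemma 3, for large $c$ there is a partial computable rational-valued function $Y$ on digit strings with
$$y-9^{-m}/72\le Y(\omega|m)\le y\qquad(m\ge0).$$
The value for $m=0$ is built into the program. We may truncate all values of $Y$ to $[1/4,3/4]$.

Enumerate the pairs $(\tau,m)$ such that $\tau$ is eventually zero, $Y(\tau|0),\dots,Y(\tau|m)$ are all defined, and
$$0.(\tau|m+1)+2^{-c(m+1)}<\Omega.\tag{6}$$
For each pair, put into $\mathcal C$ the vector
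$$\ell(a,a')=\max_{j\le m}Y(\tau|j)+\tfrac18\langle\mathbf e_a-\mu_\tau,\mathbf e_{a'}-\mu_\tau\rangle.$$
It is rational and lies in $[0,1]^I$. For every $\mu\in\Delta(D)$,
$$\ell\cdot(\mu\otimes\mu)=\max_{j\le m}Y(\tau|j)+\tfrac18\|\mu-\mu_\tau\|_2^2.$$

First, fix $k$, and let $m$ be the length of the common prefix of $\tau^k$ and $\omega$. Since $0.\tau^k<\Omega$, the next digit of $\tau^k$ is the smaller one, so (6) holds. The corresponding cut gives $\psi(\pi_k)\le y$.

Second, take any enumerated pair. By (6), the common prefix of $\tau$ and $\omega$ has some length $j\le m$. In the coordinate $\tau(j+1)$, the vectors $\mu_\tau$ and $\mu_\omega$ differ by at least $2\cdot3^{-j-1}-3^{-j-1}$. Hence
$$\ell\cdot(\mu_\omega\otimes\mu_\omega)\ge Y(\omega|j)+9^{-j}/72\ge y.$$
Thus $\psi(\mu_\omega\otimes\mu_\omega)\ge y$. Since $\Omega$ is irrational, a subsequence of $(\pi_k)$ converges to $\mu_\omega\otimes\mu_\omega$. Continuity of $\psi$ completes the proof. ∎

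*Proof of Theorem 2.* Necessity follows from Theorem 6. For sufficiency, let $x\in\mathcal L$. Choose rationals $\alpha>0$ and $\beta$ such that $x'=(x-\beta)/\alpha$ lies between $G(1/3)$ and $G(2/3)$. By continuity and Proposition 16, $x'=G(y)$ for a unique $y\in[1/3,2/3]$.

We claim that $y\in\mathcal L$. By Theorem 14, $G(q)$ is three times the uniform value of $\Gamma[q]$. These games are computable from $q$, and they have bounded payoffs and a fixed number of states. By Theorem 6 and Lemma 3, a single prefix of $\Omega$ of length $O(n)$ therefore yields $x'$ and all the numbers $G(j2^{-n})$, $0\le j\le2^n$, to within $2^{-n}$.

Select the $j$ whose approximation is closest to that of $x'$. Then $|G(j2^{-n})-x'|\le5\cdot2^{-n}$. By Proposition 16, $|j2^{-n}-y|\le40c_02^{-n}$. This proves the claim.

Lemma 17 and Theorem 14 now give a rational game with uniform value $x'/3$. Replacing its payoffs $M$ by $3\alpha M+\beta$ makes the value $x$. ∎

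## 6 Case study: A game whose value is Chaitin's number

The limit of a bounded monotone computable sequence of rationals belongs to $\mathcal L$, by bisection. So does the difference of two such limits. All these numbers are therefore uniform values.

**Corollary 18.** *There is a rational game with $v_\infty=\Omega$, and it has the following properties.*

1. *No computable sequence of rationals $\epsilon_N\to0$ satisfies $|v_N(p_0)/N-v_\infty|\le\epsilon_N$ for all large $N$.*
2. *If an algorithm lists only rational costs per stage that player 2 can guarantee in the long run, then all of them exceed $v_\infty+\epsilon$ for some $\epsilon>0$.*

*In a game with value $-\Omega$, the analogue of the second property holds for player 1.*

*Proof.* If any of these statements failed, $\Omega$ could be computably approached from above. It would then be computable, which it is not. ∎

Thus, in one fixed game, every sound method of certifying the uninformed player's strategies leaves a positive gap, however the strategies are represented.

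The characterization also limits what games can express.

**Corollary 19.** *For every $m$, some uniform value of a rational game is not the uniform value of any rational game with at most $m$ states. Moreover, some limit of a computable sequence of rationals is not the uniform value of any rational game.*

*Proof.* Fix a computable budget $b(n)$. List all algorithms that ask halting questions, each infinitely often. We choose the digits of $x=\sum_{e\ge1}x_e4^{-e}$, with $x_e\in\{0,3\}$, in order.

At stage $e$, let $n=2e+2$. With $2b(n)+1$ questions, we can determine whether algorithm $e$ on input $n$ returns an answer within its budget, and find that answer. The two choices of $x_e$ confine $x$ to intervals at distance $2\cdot4^{-e}$ from each other. If there is an answer, choose an interval at distance at least $4^{-e}>2^{-n}$ from it. Otherwise put $x_e=0$. Then no algorithm approximates $x$ within the budget for all large $n$.

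For $b(n)=(m+2)n$, Lemma 3 shows that $O(e)$ bits of $\Omega$ suffice for the first $e$ stages. Hence $x\in\mathcal L$, and $x$ is a uniform value. By Theorem 6, it needs more than $m$ states.

For $b(n)=n^2$, we have $x\notin\mathcal L$. However, $x$ is computable from the halting problem, so it is the limit of a computable sequence by Shoenfield's limit lemma. ∎

## 7 Conclusion and future work

This paper showed that the uniform values of finite rational zero-sum stochastic games with an informed controller are exactly the reals computable to $n$ bits with $O(n)$ halting questions. The finite-horizon LPs of a single game can therefore converge to a number that cannot be computably approached from above, or to one that cannot be computably approached from below.

The games constructed here are very large. They use a permanent hidden type and an irreversible change of phase. The results do not determine the values of small games, of games with strictly positive transitions, or of games whose transitions ignore the actions. It also remains to find the least number of states that allows a noncomputable value, and the best coefficient of $n$ in Theorem 6.
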